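# A lower bound for adaptive gradient methods that remember one direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider gradient methods that take a nonnegative step along a convex combination of the current gradient and the previous direction. The weight and the steplength may be arbitrary deterministic functions of the optimal value and of all values and gradients observed at the iterates. For every such method, every $N$ and every dimension $n\ge N+1$, we construct a convex function with $L$-Lipschitz gradient on which every iterate produced in $N$ steps has error at least $cLR^2N^{-1.9}$. Here $R$ bounds the initial distance to the optimal set and $c>0$ is an absolute constant. Hence no deterministic tuning of the Camerini–Fratta–Maffioli recursion, or of the heavy-ball recursion with nonnegative coefficients, attains the optimal dimension-free rate $O(N^{-2})$.

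*Keywords:* Relaxation methods; Deflected gradients; Heavy-ball method; Adaptive steplengths; Lower bounds

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, with an $L$-Lipschitz gradient and optimal value $f^*$. An inexpensive remedy for the zigzagging of the gradient method is to mix the gradient $g_k=\nabla f(x_k)$ with the preceding direction:

$$x_{k+1}=x_k-h_kd_k,\qquad d_k=\alpha_kg_k+(1-\alpha_k)d_{k-1},\qquad h_k\ge0,\quad 0\le\alpha_k\le1,\quad\alpha_1=1. \tag{1}$$

Three familiar families have this form.

*Case 1.* With $\alpha_k=1$ we obtain the gradient method under any nonnegative steplength rule. Examples are the relaxation step [14], the Barzilai–Borwein step [2] and the silver schedule [1].

*Case 2.* The heavy-ball method [13] is $x_{k+1}=x_k-a_kg_k+b_k(x_k-x_{k-1})$, with $a_k,b_k\ge0$ and $x_0=x_1$. Take $h_0=0$, $h_k=a_k+b_kh_{k-1}$ and $\alpha_k=a_k/h_k$, where $0/0=1$.

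*Case 3.* Camerini, Fratta and Maffioli [4] compute both parameters from $g_k$, $d_{k-1}$ and $f(x_k)-f^*$.

Brännlund [3] asked how the two parameters should be chosen. He showed that an instance of Case 3 maximizes the guaranteed progress towards the optimal set in one step. We ask what the best choice can achieve over a whole run.

Precisely, a *rule* is any deterministic way of choosing $(\alpha_k,h_k)$ from the data $x_i,f(x_i),g_i$, $i\le k$. It may also use $L$, $f^*$, the number of steps $N$, and a bound $R$ on the distance from $x_1$ to the optimal set. Its computing power is unlimited. We prove that, in dimension $n\ge N+1$, every rule has an instance on which

$$\min_{k\le N+1}f(x_k)-f^*\ \ge\ c\,\frac{LR^2}{N^{1.9}}. \tag{2}$$

Unrestricted first-order methods attain the order $LR^2/N^2$, and no better [11, 12].

Earlier negative results concern narrower classes. The heavy-ball method with constant parameters can cycle [9], and it does not accelerate on smooth strongly convex functions [6]. Particular conjugate gradient formulas and exact subspace searches are studied in [5, 8, 11]. Closest to this paper is the lower bound of Ma and Chen [10], which excludes the rate $O(N^{-2})$ for the gradient method with a schedule fixed in advance. On the positive side, the silver schedule attains $O(N^{-1.27})$ [1]. He and Zhang [7] obtain $O(N^{-3/2})$ with randomized heavy-ball schedules.

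An instance fitted to a known schedule is of no use against a rule, because the rule reacts to the instance. We therefore build a random function while the method runs, and present all its realizations at once in orthogonal subspaces. The rule must then use the same parameters for all of them.

Section 2 proves (2). Section 3 describes the consequences for known methods, and Section 4 records the limits of the result.

We write $y_+=\max(y,0)$, and $u\wedge u'$ for the determinant of two plane vectors. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Until the proof of Theorem 2.7, $N$ is assumed large, and $o(1)$ terms tend to zero with $1/N$, uniformly in the parameters of (1).

## 2. Rate of convergence

### 2.1. Chains

Put $t_1=0$ and $t_{k+1}=t_k+h_k$, and regard step $k$ as occupying the *time* interval $[t_k,t_{k+1}]$. The step at time $t$ is the $k$ with $t_k\le t<t_{k+1}$. For bookkeeping, set $\alpha_k=h_k=1$ when $k>N$. Let $P(k,i)=\prod_{k<l\le i}(1-\alpha_l)$.

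A *chain* is a function of $\xi\in\mathbb R^{N+1}$ of the form

$$\sum_{j=0}^m\int_0^{y_j}\varphi_j(y)\,dy,\qquad y_j=\xi_j-\xi_{j+1}-c_j,\qquad\xi_0=0,\quad m\le N.$$

Its $j$th term is *link* $j$. A link is either *capped*, with $\varphi_j(y)=\min(F,y_+)$ for some $F\ge0$, or *linear*, with $\varphi_j(y)=\kappa y_+/2$ for some $\kappa\in[1,2]$. A chain is nonnegative and convex, and its gradient is 4-Lipschitz.

Run (1) on a chain from $\xi=0$, and interpolate linearly in time. The *output* of link $j$ in step $k$ is

$$q_{j,k}=\alpha_k\varphi_j(y_j(t_k))+(1-\alpha_k)q_{j,k-1}\ge0.$$

Let $Q_j(t)$ start at zero and have slope $q_{j,k}$ in step $k$, with $Q_j=0$ for $j>m$. Then $\xi_j=Q_{j-1}-Q_j$.

Once $\alpha_k$ and $h_k$ are known, we may *attach* a new link at a time $t\in[t_k,t_{k+1}]$ by setting $c_{m+1}=Q_m(t)$. Since $Q_m$ is nondecreasing, the values and gradients at the first $k$ iterates do not change. As long as link $j\ge1$ is the newest,

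$$y_j=Q_{j-1}-c_j-2Q_j. \tag{3}$$

A *strategy* starts with link 0 and attaches at most one link in each step. It may use a random seed $\omega$ and the parameters announced so far. Denote its chain after step $N$ by $f_\omega$, and the final iterate by $\xi_\omega$.

**Lemma 2.1.** *Suppose that a strategy has the following properties for every fixed parameter sequence. Each $f_\omega$ vanishes at a point $\xi^*_\omega$, with $\mathbb E\|\xi^*_\omega\|^2\le6$, and $\mathbb Ef_\omega(\xi_\omega)\ge\varepsilon$. Then, for every rule and every $n\ge N+1$, there is an instance with $x_1=0$, $L=4$, $R^2=6$, $f^*=0$ and $f(x_{N+1})\ge\varepsilon$.*

**Proof.** Let $\mathcal H$ be the Hilbert space of square integrable vector functions of $\omega$. A random chain defines the convex function $\mathbf f(x)=\mathbb Ef_\omega(x(\omega))$ on $\mathcal H$. Its gradient is computed pointwise and is 4-Lipschitz. Thus (1) in $\mathcal H$ is the same as (1) on every chain, with common parameters.

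At iterate $k$, evaluate the function built so far. Give the rule its value, and the coordinates of its gradient in the Gram–Schmidt basis of the gradients found so far. The rule returns $(\alpha_k,h_k)$, and the strategy then acts. Earlier answers remain correct, and the parameter sequence does not depend on $\omega$.

After $N$ steps, extend this basis to a linear isometry $\iota:\mathbb R^n\to\mathcal H$ whose range contains $\xi^*$. The function $f=\mathbf f\circ\iota$ agrees with every answer and has the stated properties. □

An *event* $(k,t,v)$ consists of a step $k$, a time $t$ in that step, and a *value* $v\ge0$ that is at most the output of the newest link in step $k$. The output of that link in any step $i\ge k$ is then at least $vP(k,i)$.

**Lemma 2.2.** *Attach a capped link at an event $(k,t,v)$. Let $\hat y$ vanish at $t$ and have slope $vP(k,i)-2F(1-P(k,i))$ in step $i\ge k$. While this link is the newest, its argument is at least $\hat y$, and its output in step $i$ is at least*

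$$F\sum_{k<l\le i,\ \hat y(t_l)\ge F}\alpha_lP(l,i). \tag{4}$$

*If $\hat y(t_l)\ge F$ for $k'<l\le i$, where $k'\ge k$, then (4) is at least $F(1-P(k',i))$.*

**Proof.** The output of the new link is at most $F(1-P(k,i))$, so (3) gives the first claim. The other two follow by unrolling the recursion for the output. □

Linear links are easier to follow in other coordinates. Fix a step $k$ and consider subsequent steps with $\alpha_i<1$. Put $M_i=1/P(k,i)$, and give step $i$ the length $T_{i+1}-T_i=h_i/M_i$ on a new axis. Place the *mass* $a_i=M_i-M_{i-1}$ at $T_i$. The distinct points $T_i$ are called *nodes*, and masses at the same node are added. The *momentum* of link $j$ is $dQ_j/dT=M_iq_{j,i}$. It increases by $a_i\varphi_j$ at $T_i$.

Consider continuous piecewise linear functions whose slope changes only according to

$$\Delta z'(T_i)=-\kappa a_iz(T_i). \tag{5}$$

Let $z_s$ be the solution that vanishes at $s$ with slope 1. Let $s^+$ be its next zero, with $s^+=\infty$ if there is none, and put $e_s=-z_s'(s^+)$. The interval from $s$ to $s^+$ is a *bounce*. A finite bounce has a node in its interior. By Sturm comparison, $s^+$ is nondecreasing in $s$ and nonincreasing in $\kappa$.

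Let $U$ be an $\mathbb R^2$-valued solution of (5) with $U\wedge U'=1$. Then

$$z_s(T)=U(s)\wedge U(T),\qquad U(s)=-e_sU(s^+), \tag{6}$$

and $U$ turns through the angle $\pi$ in each bounce.

**Lemma 2.3.** *Attach a linear link at $s$, when the preceding link has momentum at least $p$. In every step up to the one in which $s^+$ is reached, the new link has momentum at least $p(1-z_s')/2$, provided that no further link has been attached in an earlier step.*

**Proof.** By (3), the argument $y$ of the link starts at zero with slope at least $p$, and $\Delta y'\ge-\kappa a_iy_+$. The Wronskian $y'z_s-yz_s'$ starts at zero and is constant between nodes. It does not decrease at a node where $y,z_s\ge0$. By induction over the nodes, $y/z_s$ is nondecreasing on $(s,s^+)$, so $y\ge pz_s$. Now sum $\kappa a_iy(T_i)/2$ and use (5). □

We call this lower bound the *guaranteed momentum*. Since $z_s'\le1$ during the bounce, and $(1+e)^2\ge4e$,

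$$\max\{p^2,\ p^2(1-z_s')^2/4\}\ge p^2|z_s'|. \tag{7}$$

### 2.2. A random strategy

Fix

$$\sigma=0.53,\quad\eta=0.01,\quad\lambda_0=N^{-1.9},\quad K=N^{\eta/100},\quad\delta=K^{-2},\quad J=20001,\quad p_0=e^{-10J}.$$

To measure how much the method has forgotten, put $\mu_1=0$ and

$$\mu_k=\mu_{k-1}+\min\{-\log(1-\alpha_k),\,10J\}.$$

Then $P(k,i)\le e^{\mu_k-\mu_i}$, with equality if $\mu_i-\mu_k<10J$. The *level* of step $k$ is $\lfloor\mu_k/10\rfloor$. We write $\mu(t)$ for the value of $\mu$ in the step at time $t$.

The strategy is a sequence of *moves*, each ending in an event. All random draws are independent.

*Opening.* Draw $s$ from the exponential law with rate $\lambda_0$. Link 0 is capped, with $F=\lambda_0$ and $c_0=-\lambda_0(1+s)$. Its argument is at least $\hat y(t)=\lambda_0(1+s-t)$. The move ends at time $s$ with value $\lambda_0$.

At each event $(k,t,v)$, the next move is a transfer, a delay or a pump, with probabilities $0.99$, $0.005$ and $0.005$.

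*Transfer.* Draw $\zeta\ge1$ with density $\sigma\zeta^{-1-\sigma}$, and then $\rho>0$ with density $\frac12\zeta^3\rho^2e^{-\zeta\rho}$. Attach a capped link with $F=e^{-\delta}v/(2\rho)$. Let $\bar t$ be the start of the first step with $\mu>\mu_k+\delta$, and put $r=\min(\bar t-t,2/\lambda_0)$. The move ends at time $\bar t+r(\rho-\delta)-1$, with value (4). If that time precedes $\bar t$, the strategy halts.

*Delay.* Draw $i\in\{1,\dots,J\}$ and $j\in\{0,\dots,\lfloor2\log_2N\rfloor\}$ uniformly. Draw $s\ge0$ with density proportional to $1/((1+s)(1+\lambda_0s))$. With equal probabilities, attach either nothing or a capped link with $F=2^jp_0v/(4+4s)$. The move ends $s$ time units after the start of the first step whose level exceeds that of step $k$ by at least $i$. Its value is $vP(k,\cdot)$ if nothing was attached, and (4) otherwise.

*Pump.* Use the coordinates (5), starting from step $k$. Choose uniformly a power of two in $[1,N^2]$, and wait for a time uniformly distributed between zero and this number. Then attach a linear link, with $p=v$, and follow one of two equally likely variants.

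* (a) Use $\kappa=1$. At the end of each bounce, attach the next link. Stop in the first step in which the guaranteed momentum is at least $N^{\eta/6}v$.
* (b) Use a single $\kappa$, uniform on $[1,2]$. Suppose a bounce ends at $(1-\vartheta)T'+\vartheta T''$, where $T'<T''$ are the ends of the current step and $0<\vartheta\le1$. Attach the next link at $T'$ with probability $1-\vartheta$, and at $T''$ otherwise. Stop in a step drawn uniformly from $\{1,\dots,N\}$.

Each new link takes the guaranteed momentum of its predecessor as its $p$. The pump attaches no link in its stopping step $i$. It ends at $t_i$, with value equal to the guaranteed momentum divided by $M_i$. The strategy halts if it meets a weight $\alpha=1$ during a pump, or if the stopping step is not later than the step of the pump's first link.

Every move ends in a later step than the one in which it last attached a link. Hence at most one link is attached per step.

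For the $s$ of the opening, $c_1\ge\lambda_0s$. All later thresholds are nonnegative. The chain therefore vanishes at

$$\xi^*=\lambda_0(1+s,1,\dots,1),\qquad\text{and}\qquad\mathbb E\|\xi^*\|^2\le6. \tag{8}$$

### 2.3. Blocks

From now on the parameter sequence is fixed. We divide steps $1,\dots,N$ into consecutive *blocks*. The division is used only in the analysis.

Start at the level of the first unassigned step. Let $H(j)$ be the total duration of the steps $k\le N$ in the first $j$ consecutive levels from there, counting empty levels. Put $\bar H(j)=\min(H(j),2/\lambda_0)$. Take the least $j\ge1$ such that

$$\bar H(j+1)\le K\max(1,\bar H(j)).$$

These $j+1$ levels form the block. Since $\bar H(\cdot)\le N^2=K^{20000}$, a block has at most $J$ levels. In particular, $P(k,i)\ge p_0$ within a block.

For a block with $b$ steps, starting at time $S$ and ending at time $E$, write

$$H=E-S,\qquad\bar H=\min(H,2/\lambda_0),\qquad\ell=\delta\bar H.$$

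The block is *short* if $\bar H\le N^\eta b^{1/\sigma}$, and *long* otherwise. A long block is *spread* if

$$\mu(E-\ell)-\mu(S+2\ell)\ge\delta,$$

and *concentrated* otherwise. In a long block, $\bar H(j)\ge\bar H/K>2\ell$. Consequently,

$$\text{all steps after a long block have }\mu\ge\mu(S+2\ell)+10. \tag{9}$$

A concentrated block acts like one long gradient step. A spread block adds new gradients while retaining a large momentum. The next lemma shows that this can be exploited.

**Lemma 2.4.** *In a spread block, start a pump from an event with value $v$ and time in $[S,S+\ell]$. Let $v'$ be its final value if it ends in the block by time $E-\ell$, and zero otherwise. Then $\mathbb Ev'^2\ge N^{\eta/4}v^2$.*

**Proof.** We may take $v=1$. In the block $1\le M_i\le1/p_0$. Thus lengths on the two axes are comparable, and so are values and momenta.

With probability at least $c/\log N$, the chosen power of two lies in $[2\ell,4\ell)$. Condition on this. The time of the first link then has density at least $1/(4\ell)$ on $[S+\ell,S+2\ell]$. The steps cut this interval into at most $b$ *pieces*.

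Let $\tau_0$ be the position of time $S+2\ell$ on the $T$-axis. The nodes with times in $(S+2\ell,E-\ell]$ have total mass at least $\delta$. Let $T^*$ be the last of them whose mass $a^*$ is at least $\delta/(2b)$. Then $(\tau_0,T^*]$ has mass at least $\delta/2$. Define $\tau_{i+1}=\tau_i^+$ for $\kappa=1$, and put $Z=\lceil N^{\eta/4}b^{5/6}\rceil$.

*Few bounces: $\tau_Z>T^*$.* We use variant (a). Take a piece of duration at least $\ell/(2b)$, and let $\ell'\ge c\ell/b$ be its length on the $T$-axis. Choose $U$ so that it equals $(\sqrt{\ell'},0)$ and $(0,\sqrt{\ell'})$ at the two ends of the piece.

On $[\tau_0,T^*]$ the vector $U$ turns through less than $\pi Z$. The angle from $U$ to $U'$ lies in $(0,\pi)$, so $U'$ turns through less than $\pi(Z+1)$. At a node of mass $a$ we have $U'_-\wedge U'_+=a$, so $U'$ turns there through at least $a/(\|U'_-\|\|U'_+\|)$. Hence $\|U'\|^2\ge c\delta/Z$ in some step adjacent to a node of $(\tau_0,T^*]$.

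By (6), the slope of $z_s$ in this step is an affine function of $s$ on the piece. At one end of the piece its modulus is at least $\sqrt{\ell'/2}\,\|U'\|$. On a quarter of the piece its modulus is therefore at least

$$c\sqrt{\frac{\ell\delta}{bZ}}\ \ge\ cK^{-2}N^{3\eta/8}\ \ge\ N^{\eta/3},$$

where we used $1/\sigma>11/6$. The pieces under consideration cover at least half of $[S+\ell,S+2\ell]$. So the first link is attached at such a point $s$ with probability at least $1/32$.

Later links are attached at successive zeros of $z_s$. A bounce that multiplies $|z_s'|$ by $e$ multiplies the squared guaranteed momentum by $(1+e)^2/4\ge e$. Together with (7), this shows that the stopping threshold is reached by time $E-\ell$. Removing the conditioning gives $\mathbb Ev'^2\ge cN^{\eta/3}/\log N$, which suffices.

*Many bounces: $\tau_Z\le T^*$.* We use variant (b). Condition also on the first link being attached in the longest piece, which has probability at least $1/(4b)$. For the moment, fix $\kappa$.

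Describe a randomly placed link by the law $w$ of its attachment point, weighted by its $p^2$. Put

$$D(w)=\iint|U(s)\wedge U(s')|\,w(ds)\,w(ds').$$

Initially $w$ is uniform on the piece, so $D\ge c\ell/b\ge c$.

Completing a bounce removes a weight $w_s$ from $s$. It places the weight $w_s(1+e_s)^2/4\ge w_se_s$ on $T'$ and $T''$, in the proportions $1-\vartheta$ and $\vartheta$. By (6),

$$U(s)=-e_s\big((1-\vartheta)U(T')+\vartheta U(T'')\big).$$

The triangle inequality shows that $D$ does not decrease. After the first bounce, $w$ is carried by nodes. Completing the bounce from a node $s$ then increases $D$ by at least the new cross term

$$2w_s^2e_s^2\vartheta(1-\vartheta)(T''-T')=2w_s^2\,\frac{|z_s(T')z_s(T'')|}{T''-T'}. \tag{10}$$

For a node $T>\tau_1$, let $w^T$ describe the first link whose bounce extends beyond $T$. It is carried by nodes $s$ with $s\le T<s^+$. As $T$ increases, $w^T$ evolves by completing bounces from left to right. Hence $D(w^T)$ is nondecreasing.

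Consider the $\lfloor Z/3\rfloor$ intervals $(\tau_{3i},\tau_{3i+3})$. Assign to each its interior nodes and the first node at or after its right end. There are at most $b+1$ nodes in all, so at least half of these intervals are assigned at most $m=Cb/Z$ nodes. Take one such interval, and a node $T\in(\tau_{3i+1},\tau_{3i+2})$. Every $s$ in the support of $w=w^T$ satisfies $\tau_{3i}<s\le T<s^+\le\tau_{3i+3}$. Put

$$A_s=\int_s^{s^+}(z_s')^2=\kappa\sum_{s<T_l<s^+}a_lz_s(T_l)^2.$$

We first bound $D(w)$ by these energies. For $s<s'$ in the support, integrate the constant Wronskian $z_sz'_{s'}-z_{s'}z'_s=U(s)\wedge U(s')$ over $I=[s',s^+]$. The product $z_sz_{s'}$ vanishes at both ends of $I$, and $\|z_s\|_{L^2(I)}\le|I|\,\|z_s'\|_{L^2(I)}$. Hence

$$|I|\,|U(s)\wedge U(s')|=2\Big|\int_Iz_sz_{s'}'\Big|\le2|I|\sqrt{A_sA_{s'}}.$$

By the Cauchy–Schwarz inequality,

$$D(w)\le2m\sum_sw_s^2A_s. \tag{11}$$

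Next we bound (10) from below. For assigned nodes $s<s'$, the value $z_s(s')$ is a polynomial in $\kappa$ of degree at most $m$. It is not the zero polynomial, since it equals $s'-s$ at $\kappa=0$. Call $\kappa$ *good* for the interval if its distance from all complex zeros of these polynomials is at least $1/(8m^3)$. There are at most $m^3$ zeros, so the other $\kappa$ form a set of measure at most $1/4$. For good $\kappa$, each logarithmic derivative has modulus at most $8m^4$.

Let $z=z_s$, and let a dot denote $\partial/\partial\kappa$. By (5), $\dot zz'-z\dot z'$ is constant between nodes and increases by $a_lz(T_l)^2$ at $T_l$. On the last step of the bounce this gives the Christoffel–Darboux identity

$$\frac{A_s}{\kappa}=\frac{\dot z(T')z(T'')-z(T')\dot z(T'')}{T''-T'}.$$

For good $\kappa$, the increase (10) is therefore at least $w_s^2A_s/(16m^4)$. The weight at $s$ can only grow before its bounce is completed. By (11), completing all these bounces multiplies $D$ by at least $1+1/(32m^5)$.

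By Markov's inequality, with probability at least $1/2$ the number $\kappa$ is good for at least half of the selected intervals. In that case

$$\log D(w^{T^*})\ge cZ/m^5-C\ge cZ^6/b^5-C\ge cN^{3\eta/2}-C.$$

Finally, let $w=w^{T^*}$, and let $\beta_s$ be the larger modulus of the two slopes of $z_s$ at $T^*$. At this node $U'_-\wedge U'_+=\kappa a^*$. The identity

$$(u\wedge\tilde u)(U'_-\wedge U'_+)=(u\wedge U'_-)(\tilde u\wedge U'_+)-(u\wedge U'_+)(\tilde u\wedge U'_-)$$

gives $a^*D(w)\le2(\sum_sw_s\beta_s)^2$. By (7), $\sum_sw_s\beta_s$ is at most the expected maximum of the squared guaranteed momentum over the steps that follow the first link's step and start no later than $T^*$. The independent stopping step is a maximizing one with probability at least $1/N$. Removing the conditioning gives $\mathbb Ev'^2\ge N^{-C}\exp(cN^{3\eta/2})$. □

### 2.4. The lower bound

At a block boundary $S$, consider the move in progress. Define a measure on $[0,\infty)$ by

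$$m_S(ds)=\mathbb E\big[v^2;\ \text{the move is not a pump, and ends at a time in }S+ds\text{ with value }v\big].$$

Let $\nu(d\lambda)=c_\nu\lambda^{-1-\sigma}d\lambda$ be a probability measure on $[\lambda_0,1]$, so that $c_\nu\le C\lambda_0^\sigma$. Call a positive function $a$ *admissible at $S$* if

$$m_S(ds)\ge\Big(\int a(\lambda)\,\lambda e^{-\lambda s}\,\nu(d\lambda)\Big)ds.$$

We shall show that $\int\log a\,d\nu$ can be kept from decreasing by more than $o(1)$ over the whole run. A family of moves *supplies* $a'$ on a set $G$ of rates if its contribution to $m_E$ has density at least $\int_Ga'(\lambda)\lambda e^{-\lambda s}\nu(d\lambda)$.

**Lemma 2.5.** *Let $G=[\theta,1]$, where $\lambda_0\le\theta<1$, and let $1\le r\le1/\theta$. Consider the first events of a block, or the second events, restricted to times at most $E-r$. If their expected squared value is at least $\beta\int_Ga\,d\nu$, then delays from these events supply an $a'$ on $G$ with*

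$$\int_G\log\frac{a'}a\,d\nu\ge\nu(G)\log\frac{c\beta(r\theta)^2}{\log^2N}.$$

**Proof.** With probability at least $1/J$, a delay from such an event $(k,t,v)$ ends at time $E+s$. Let $i$ be the step at this time. If $P(k,i)\ge p_0/2$, attaching nothing gives a value of at least $p_0v/2$.

Otherwise, take the capped link with $2^j\le\min(1+s,r)<2^{j+1}$. Then $F\le p_0v/4$, so $\hat y(E)\ge rp_0v/2\ge2F(1+s)$. It follows that $\hat y\ge F$ on $[E,E+s]$. If $k'$ is the last step of the block, then $P(k',i)\le1/2$. By Lemma 2.2 the final value is at least $F/2$.

The contribution to $m_E$ therefore has density at least

$$\frac{c\beta\int_Ga\,d\nu}{\log^2N}\cdot\frac{\min\{1,r/(1+s)\}^2}{(1+s)(1+\lambda_0s)}\ \ge\ \frac{c\beta(r\theta)^2\int_Ga\,d\nu}{(\log^2N)(1+s)(1+\theta s)^3}.$$

For $\lambda\in G$ we have $\lambda e^{-\lambda s}\le C(1+s)^{-1}(1+\theta s)^{-3}$. So we may take $a'$ to be the $\nu$-average of $a$ over $G$, multiplied by $c\beta(r\theta)^2/\log^2N$. Jensen's inequality gives the claim. □

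**Lemma 2.6.** *Let $a$ be admissible at the start of a block with $b$ steps. There is an $a'$, admissible at its end, for which $\int\log(a'/a)\,d\nu$ is nonnegative if the block is long, and at least $-Cc_\nu N^{\eta\sigma}b\log\log N$ if it is short.*

**Proof.** If $H=0$, take $a'=a$. Otherwise put $\theta=2/\bar H\ge\lambda_0$ and $V=c_\nu\theta^{-\sigma}/\sigma$.

Moves that last through the block supply $a'=ae^{-\lambda H}$ for $\lambda<\theta$. Such rates exist only if $H=\bar H$. They contribute at least

$$-\int_0^\theta\lambda\bar H\,c_\nu\lambda^{-1-\sigma}d\lambda=-\frac{2\sigma}{1-\sigma}V\ge-2.26\,V \tag{12}$$

to $\int\log(a'/a)\,d\nu$. The remaining rates will be supplied by moves that start in the block.

*Short blocks.* If $\theta<1$, apply Lemma 2.5 to the first events with times in $[S,S+H/2]$, using $r=H/2$ and $\beta=1-e^{-1}$. In all cases the total loss is at most $CV\log\log N$. Moreover, $V\le Cc_\nu N^{\eta\sigma}b$.

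*Spread blocks.* For $\lambda\ge\theta$ we have $1-e^{-\lambda\ell}\ge\delta$. Follow the first events with times in $[S,S+\ell]$ by pumps. By Lemma 2.4, we may apply Lemma 2.5 with $r=\ell$ and $\beta=c\delta N^{\eta/4}$. The rates in $[\theta,1]$ then contribute at least

$$(1-o(1))\,V\log\big(c\delta^3N^{\eta/4}/\log^2N\big).$$

Since $\delta^3=N^{-0.06\eta}$, this outweighs (12).

*Concentrated blocks.* Apply Lemma 2.5 to the first events on $[K\theta,1]$, with $r=1/(K\theta)$ and $\beta=1-e^{-1}$. The loss is at most $CK^{-\sigma}V\log\log N=o(1)V$. It remains to supply $G=[\theta,K\theta]$, for which $\nu(G)=(1-o(1))V$. We use transfers from the first events.

Take such an event $(k,S+u,v)$ with $2\ell\le u\le\bar H/2-\ell$. The definition of a concentrated block and (9) give

$$E-\ell<\bar t\le E,\qquad\bar H/2\le\bar H-\ell-u\le r\le\bar H.$$

Until time $\bar t$, the slope of $\hat y$ is at least $ve^{-\delta}-2F\delta=2F(\rho-\delta)$. Afterwards it is at least $-2F$. So $\hat y\ge F$ from $\bar t$ to the end of the move. If the move ends at $E+s$ with $s\ge0$, then Lemma 2.2 and (9) show that its value is at least $(1-e^{-9})F$.

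Ending at $E+s$ means that $\rho=(s+\Delta)/r$, where $\Delta=r\delta+1+E-\bar t\le2\ell+1$. Put $\lambda=\zeta/r$. Given $\lambda$, the density of $s$ weighted by $F^2$ is

$$\tfrac18e^{-2\delta}v^2\lambda^2r^2e^{-\lambda\Delta}\cdot\lambda e^{-\lambda s}.$$

On $G$ we have $\lambda\Delta=o(1)$. Since $1/r\le\theta$, the density of $\lambda$ on $G$ is $\sigma r^{-\sigma}\lambda^{-1-\sigma}$. Including the probability $0.99$ of a transfer, we supply at least

$$0.9895\,\frac{\sigma\lambda^2}{8c_\nu}\int_{2\ell}^{\bar H/2-\ell}(\bar H-\ell-u)^{2-\sigma}\,m_S(du),\qquad\lambda\in G. \tag{13}$$

To estimate this we use the inequality

$$\int_0^{1/2}\gamma e^{-\gamma x}(1-x)^{2-\sigma}dx\ge\frac\gamma{\gamma+3}\qquad(\gamma\ge2). \tag{14}$$

For its proof, note that $(1-x)^{2-\sigma}\ge1-3x/2$. The function $\psi(x)=(1-3x/2)\mathbf 1_{x\le1/2}-e^{-3x}$ is nonnegative on $[0,1/2]$ and negative afterwards. Hence $\int_0^\infty e^{\gamma(1/2-x)}\psi(x)\,dx$ increases with $\gamma$. At $\gamma=3/2$ it equals $\frac12-\frac29e^{3/4}>0$, which proves (14).

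Write $\gamma=\lambda\bar H\in[2,2K]$, and let $\langle\cdot\rangle$ denote the $\nu$-average over $G$. Insert the admissible lower bound for $m_S$ into (13), keeping only the rates in $G$, and substitute $x=(u+\ell)/\bar H$. The part of (14) with $x<3\delta$ is at most $3\delta\gamma=o(1)$. We may therefore take

$$a'(\lambda)=0.989\cdot2^{-3-\sigma}\gamma^2\Big\langle\frac{a\gamma}{\gamma+3}\Big\rangle.$$

We have $\langle\log\gamma\rangle=\log2+1/\sigma+o(1)$ and $\langle1/\gamma\rangle=\sigma/(2+2\sigma)+o(1)$. Two applications of Jensen's inequality give

$$\Big\langle\log\frac{a'}a\Big\rangle\ge\log0.989+\frac2\sigma-(1+\sigma)\log2-\log\Big(1+\frac{3\sigma}{2+2\sigma}\Big)-o(1).$$

The four terms are at least $-0.012$, $3.773$, $-1.061$ and $-0.419$. Thus $G$ contributes at least $(2.281-o(1))V$, which outweighs (12). □

**Theorem 2.7.** *There is an absolute constant $c>0$ with the following property. Let $N\ge1$, $n\ge N+1$, $L,R>0$, $x_1\in\mathbb R^n$ and $f^*\in\mathbb R$. For every deterministic rule for (1), there is a convex $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient, optimal value $f^*$, and a minimizer within distance $R$ of $x_1$, such that (2) holds.*

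**Proof.** First let $N$ be large. The opening gives $m_0(ds)=\lambda_0^3e^{-\lambda_0s}ds$, so $a_0(\lambda)=\lambda_0^3/\lambda$ is admissible at time zero. Apply Lemma 2.6 to each block in turn. The total loss is at most

$$C\lambda_0^\sigma N^{1+\eta\sigma}\log\log N=CN^{-0.0017}\log\log N\le1.$$

At $E=t_{N+1}$ there is thus an admissible $a$ with $\int\log(a/a_0)\,d\nu\ge-1$.

Suppose a move counted by $m_E$ ends at $E+s$ with value $v>0$. Since $\alpha_k=h_k=1$ for $k>N$, the move has a capped link with $v=F$ and $\hat y(E+\lfloor s\rfloor)\ge F$. After time $E$ the slope of $\hat y$ is at most $-F$, so $\hat y(E)\ge F(1+\lfloor s\rfloor)$. This link therefore contributes at least $F\hat y(E)-F^2/2\ge v^2s/2$ to the value at the final iterate. Consequently,

$$\mathbb Ef_\omega(\xi_\omega)\ge\frac12\int s\,m_E(ds)\ge\frac12\int\frac a\lambda\,d\nu\ge\frac12\exp\Big(\int\log\frac{\lambda_0^3}{\lambda^2}\,d\nu-1\Big)\ge\frac12e^{-1-2/\sigma}\lambda_0.$$

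The last step uses $\int\log(\lambda/\lambda_0)\,d\nu\le1/\sigma$.

Lemma 2.1 and (8), followed by translation and scaling, give the bound (2) for the last iterate. For small $N$, use the strategy for a fixed large horizon, and pad the parameter sequence with steps of length zero. Only $N$ gradients are shown to the rule, so dimension $N+1$ still suffices, and only $c$ changes.

Finally, modify the rule so that it takes $h_k=0$ forever once it sees an error below the right-hand side of (2). Apply the last-iterate bound to the modified rule. On the resulting instance it never sees such an error. Its iterates are therefore those of the original rule, and all of them satisfy the bound. □

## 3. Consequences for other methods

### 3.1. Remembering the previous direction

Theorem 2.7 applies to all deterministic methods in Cases 1–3. It covers the one-step optimal choice of [3, Section 3.1], the larger deflections recommended in [4], and the model-based momentum steps of [15] with exact gradients. It also covers every deterministic restart test, since a restart is the choice $\alpha_k=1$.

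Nonlinear conjugate gradient methods with nonnegative coefficients are covered when their steplengths are nonnegative and are computed from past oracle answers. So are line searches that only move forward, because their trial points are steps with $\alpha_k=0$.

No quadratic instance can prove the theorem. On convex quadratics, Chebyshev-type steplengths already give the rate $O(N^{-2})$ with $\alpha_k=1$.

### 3.2. General convex combinations

The general scheme of [3] allows $d_k$ to be any convex combination of $g_1,\dots,g_k$. With suitable steplengths, such directions do attain the optimal rate. Nesterov's method [12] can be written as

$$w_k=\beta_{k-1}w_{k-1}+g_k/L,\qquad x_{k+1}=x_k-g_k/L-\beta_kw_k,$$

with $w_0=0$ and $\beta_k\ge0$. Taking $\beta_N=0$ makes $x_{N+1}$ its usual output, with error $O(LR^2/N^2)$. Every step is minus a nonnegative combination of past gradients.

This method also keeps only one extra vector, but that vector is $w_k$ rather than the direction of the last step. By Theorem 2.7, requiring the two to coincide multiplies the worst-case error by at least $cN^{0.1}$, whichever deterministic rule is used.

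## 4. Further comments

The idea of passing the overshoot of a long step to a new coordinate is taken from the lower bound for predetermined steps [10]. As we recall, subsequent preprints sharpen that bound with chains of one-sided Huber functions, and also treat predetermined heavy-ball schedules. We claim no novelty for the chain itself. The Sturm and Christoffel–Darboux arguments are classical. The contribution here is the random online construction and its analysis, which handle adaptivity and arbitrary nonnegative momentum together.

The theorem concerns the iterates of (1), in dimension at least $N+1$. It does not cover averaged outputs, negative coefficients, or oracle calls away from the iterates. In particular, it does not cover backtracking or exact line searches. For a randomized rule it gives a bad instance for each seed, but no bound in expectation for a single instance.

The proof yields an extremely small constant $c$, and we do not claim that $1.9$ is sharp. Together with [1], the theorem places the best exponent for deterministic rules between $\log_2(1+\sqrt2)\approx1.27$ and $1.9$. Its exact value is not determined here.
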